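# Dynamic Programming Principles for Mean-Field Controls without Discounting or Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, Guo, Wei and Xu established a dynamic programming principle (DPP) for the integrated Q (IQ) function of mean-field controls (MFCs) with a discount factor $\gamma<1$. We extend it to $\gamma=1$, the long-run average reward, without any ergodicity or concavity assumption. We treat finite-state Lipschitz models with common noise, fixed transition supports, and weak interaction in the recurrent transitions. We first show by an example that the classical multichain optimality equations can have no bounded solution. We then identify a Bellman system that determines the undiscounted IQ function and yields stationary near-optimal controls. Finally, with $\delta=1-\gamma$ and no common noise, we prove that the normalized discounted IQ function is at most $C\sqrt\delta$ above the undiscounted one and at most $C\sqrt{\delta\log(1/\delta)}$ below it. Both orders are attained. With common noise the first bound persists, while convergence from below can be arbitrarily slow.

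## 1 Introduction

**DPP and discounting.** The DPP turns an optimization over controls into the fixed point equation that Q-learning solves. With a discount factor $\gamma<1$ this equation is a contraction. Under the long-run average criterion the contraction is lost, and the optimal reward may depend on the initial state. For a finite Markov decision problem (MDP), this case was settled by Howard (1960) and Blackwell (1962) with no assumption on the chain structure.

**MFCs with learning.** In an MFC, a planner steers a continuum of interchangeable agents. Gu, Guo, Wei and Xu (2019) showed that the appropriate Q function, the IQ function, takes as arguments a state distribution $\mu$ and a local policy $h$. Their main theorem is its Bellman equation for $\gamma<1$. The lifted problem has a continuum of states and actions, and it is deterministic in the absence of common noise. Neither the finite theory nor the usual minorization conditions therefore cover $\gamma=1$.

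**Time consistency without discounting.** Under assumptions (A1)–(A3) below we prove the following.

* The DPP holds for every $\gamma\in(0,1]$. The normalized IQ functions are Lipschitz uniformly in $\gamma$ and converge uniformly as $\gamma\uparrow1$ (Theorem 3.1).
* At $\gamma=1$ the IQ function is determined by two Bellman equations. The first holds the conserved masses of the population fixed, and the second selects them. For each $\epsilon>0$, one stationary control is $\epsilon$-optimal for all initial distributions and all long horizons (Theorem 3.2).
* Without common noise, the error caused by discounting lies between $-C\sqrt{\delta\log(1/\delta)}$ and $C\sqrt\delta$, and both bounds are sharp (Theorem 3.3). For a finite MDP the error is $O(\delta)$.

The reward is any Lipschitz function of the mean field. The model may have several closed classes, periodic classes and irreversible actions. We need a finite state space, fixed supports, and weak interaction in those transitions that an agent can repeat forever. Example 5.3 shows that neither the first nor the last restriction can simply be dropped.

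**Relation to existing works.** For fixed $\gamma<1$ the Bellman equation is known under weaker assumptions than ours. It is due to Gu et al. (2019), and with common noise to Motte and Pham (2022), Carmona, Laurière and Tan (2023), and Bäuerle (2023). The contribution here is the case $\gamma=1$ and the estimates uniform in $\gamma$.

The closest undiscounted results are the following. Bäuerle (2023) obtains an optimality inequality, assuming that differences of discounted values stay bounded. Bayraktar and Kara (2024) obtain the optimality equation under a bound on the Lipschitz constant of the dynamics. Both allow compact state spaces, which we do not. In both, however, the optimal average reward is independent of the initial distribution, so multichain models are excluded.

For abstract dynamic programs, Renault (2011) and Renault and Venel (2017) prove the existence of long-run values under precompactness or nonexpansiveness, without rates. This gives existence of the limit when the transitions do not involve the mean field. Our dynamics need not be nonexpansive. Cannarsa, Gaubert, Mendico and Quincampoix (2023) characterize the vanishing discount limit when it exists. They obtain the rate $O(\delta)$ when a Hamilton–Jacobi system is solvable, and they give a continuous-time example with rate $\sqrt\delta$ whose cost is only Hölder in the control. To our knowledge, the multichain Bellman system for MFCs and the sharp rates below are new.

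Several tools are borrowed. The decomposition into end components comes from finite MDPs (Bather 1973, Ross and Varadarajan 1991, de Alfaro 1997). Lemma 2.2 is a controlled Doeblin coupling. The construction in Lemma 3.1 is customary in weak KAM theory (Fathi 1997). Describing a value as a least excessive majorant goes back to Dubins and Savage (1965). The main new steps are Lemmas 2.3, 3.4 and 3.5 and the examples.

**Outline of the paper.** Section 2 sets up the model and proves its stability properties. Section 3 establishes the DPP and the rates. Sections 4 and 5 show sharpness.

**Notations.**

* $\mathcal P(X)$ is the set of probability measures on $X$, with the weak topology.
* $\|\cdot\|$ is the total variation norm, equal to the $\ell^1$ norm on a finite set.
* $\bar k$ is the state marginal of a measure $k$ on states and actions.
* $C<\infty$, $c_0>0$ and $\theta\in(0,1)$ depend only on the model and may change from line to line.

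## 2 The Mathematical Framework of Undiscounted MFCs

### 2.1 Review: Single-Agent MDPs without Discounting

For a finite MDP there are functions $G$ and $W$ such that

$$G(s,a)=\mathbb E\max_{a'}G(s',a'),\qquad G(s,a)+W(s,a)=r(s,a)+\mathbb E\max_{a'}W(s',a'),\tag{2.1}$$

where $s'\sim P(s,a)$, and at each state one action attains both maxima (Puterman 1994, Chapter 9). The function $G$ is the optimal average reward. The discounted Q function multiplied by $1-\gamma$ equals $G+O(1-\gamma)$.

### 2.2 Mathematical Framework of MFCs

The state space $\mathcal S$ is finite and the action space $\mathcal A$ is compact metric. Let $\mathcal H=\mathcal P(\mathcal A)^{\mathcal S}$ be the set of local policies. A pair $(\mu,h)$ gives the state-action distribution $m=\mu\otimes h$, and we use $(\mu,h)$ and $m$ interchangeably as arguments.

The common noise $(e_t)_{t\ge0}$ is i.i.d. in a standard Borel space. An agent at $(s,a)$ moves according to $P(s,a,m,e_t)\in\mathcal P(\mathcal S)$. The mean reward of the population is $\widehat r(m)$. For a signed measure $k$ on $\mathcal S\times\mathcal A$, write

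$$kP_t(z)=\int P(s,a,z,e_t)\,k(ds,da).$$

A sequence is *adapted* if its $t$-th term is a Borel function of $e_0,\dots,e_{t-1}$, and $\mathbb E_t$ is the expectation given these variables. A *control* is an adapted sequence $(h_t)$ in $\mathcal H$. It is *stationary* if $h_t=\pi(\mu_t)$ for a Borel map $\pi$. Its *flow* from $\mu_0$ is

$$m_t=\mu_t\otimes h_t,\qquad \mu_{t+1}=\Phi(m_t,e_t):=m_tP_t(m_t).$$

For a flow, put $J_T=\mathbb E\sum_{t<T}\widehat r(m_t)$. If instead $\mu_{t+1}=m_tP_t(z_t)$ for an adapted sequence $(z_t)$ in $\mathcal P(\mathcal S\times\mathcal A)$, we call $(m_t)$ a *linear flow in the environment $z$*.

**(A1)** $\widehat r$ is continuous, and $P$ is Borel and continuous in $(a,m)$. Both are $L$-Lipschitz in $m$ for $\|\cdot\|$, for some $L\ge1$.

**(A2)** The support $\Gamma(s,a)$ of $P(s,a,m,e)$ does not depend on $(m,e)$, and all positive transition probabilities are at least $p>0$.

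An *end component* is a nonempty set $F\subset\mathcal S\times\mathcal A$ with two properties. First, $\Gamma(s,a)$ lies in the set of states of $F$ for each $(s,a)\in F$. Second, the edges $s\to s'$ with $(s,a)\in F$ and $s'\in\Gamma(s,a)$ make this set strongly connected. Maximal end components have disjoint state sets. Their union $D$ is the set of *recurrent pairs*. Let $\mathcal S_*$ be the set of states of $D$, and put

$$\mathcal S_0=\mathcal S\setminus\mathcal S_*,\qquad \ell(m)=m(D^c).$$

A local policy is *conservative* if it uses only recurrent pairs at the states of $\mathcal S_*$. Since $\Gamma(s,\cdot)$ is locally constant, such policies form a compact set $\mathcal H^\circ$. A flow is conservative if all its local policies are.

The cyclic classes of the graphs of the maximal end components are called *cells*. They form a partition $\mathcal C$ of $\mathcal S_*$. A recurrent pair in the cell $c$ leads into the cell $\sigma c$, where $\sigma$ is a permutation of $\mathcal C$, of order $q$. It acts on $\mathcal P(\mathcal C)$ by $(\sigma x)(\sigma c)=x(c)$. Fix $N\ge1$ such that, for every cell $c$, each state of $c$ is joined to each state of $\sigma^Nc$ by a path of $N$ edges in these graphs.

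Choose a finite set $\mathcal A_0\subset\mathcal A$ that realizes every support at every state. Fix $h^\circ\in\mathcal H^\circ$ which, at each state of $\mathcal S_*$, is uniform on the recurrent actions in $\mathcal A_0$. Put $\kappa=(p/|\mathcal A_0|)^N$. In every environment and for every noise path, an agent using $h^\circ$ satisfies

$$\mathbb P(s_{t+N}=s'\mid s_t=s)\ge\kappa\qquad(s\in c,\ s'\in\sigma^Nc).\tag{2.2}$$

**(A3)** For $(s,a)\in D$, the map $m\mapsto P(s,a,m,e)$ is $\eta$-Lipschitz, where $\eta=p\kappa/(28N)$.

These assumptions are in force throughout. There is no smallness condition on the reward or on the nonrecurrent pairs. In particular, every finite MDP with a Lipschitz mean-field reward is covered, including the two-state example of Gu et al. (2019).

We use two standard facts. The first concerns MDPs with compact metric spaces, continuous rewards and weakly continuous transitions. Their finite-horizon and discounted values are continuous and satisfy the Bellman equation (Bertsekas and Shreve 1978). The second is that a function which is Borel in $\mu$ and continuous in $h$, with $h$ in a compact metric space, has a Borel maximum and a Borel maximizer (Aliprantis and Border 2006, Theorem 18.19).

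### 2.3 Stability of Flows

The estimates of this subsection hold for every noise path. We will split a population into groups that use different local policies. The sum of their state-action measures is again of the form $\mu_t\otimes h_t$, where we take $h_t=h^\circ$ at states of zero mass. All splittings are explicit and use only the past, so the resulting controls are adapted.

**Lemma 2.1 (Finite budget).** *Every linear flow satisfies $\sum_t\ell(m_t)\le K:=(2/p)^{|\mathcal S|}$. An agent in $\mathcal S_0$ stays there for $t$ further steps with probability at most $C\theta^t$, whatever her actions.*

*Proof.* Call the state sets of the maximal end components and the singletons of $\mathcal S_0$ *classes*. Let $U$ be a nonempty union of classes. We claim that some class in $U$ has no nonrecurrent pair with support in $U$.

Otherwise, select one such pair in each class of $U$, together with all recurrent pairs over $U$. A closed strongly connected component of the resulting graph is a union of classes. The selected pairs over it form an end component containing a nonrecurrent pair, which is impossible.

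Starting from $U=\mathcal S$ and removing one class at a time, we obtain an ordering $U_1,U_2,\dots$ of the classes. Each nonrecurrent pair over $U_j$ leads into $U_1\cup\dots\cup U_{j-1}$ with probability at least $p$. Hence $\mathcal S_*$ is reached within $|\mathcal S|$ steps with probability at least $p^{|\mathcal S|}$, which gives the second assertion.

Let $\phi=K(1-(p/2)^j)$ on $U_j$. A recurrent pair leaves $\phi$ unchanged. After a nonrecurrent pair over $U_j$, the mean of $\phi$ is at most $K-Kp(p/2)^{j-1}\le\phi|_{U_j}-1$. So $\ell(m_t)\le\int\phi\,d\mu_t-\int\phi\,d\mu_{t+1}$, and we sum over $t$. $\square$

For $\mu,\mu'\in\mathcal P(\mathcal S)$, put

$$\xi(\mu,\mu')=\mu(\mathcal S_0)+\mu'(\mathcal S_0)+\sum_{c\in\mathcal C}|\mu(c)-\mu'(c)|.$$

**Lemma 2.2 (Tracking).** *For every conservative flow $(m_t)$ from $\mu$ and every $\mu'$, there is a conservative flow $(m'_t)$ from $\mu'$ such that*

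$$\|m_t-m'_t\|\le C\theta^t\|\mu-\mu'\|+C\xi(\mu,\mu').$$

*Proof.* In a conservative step, the mass of $c$ passes to $\sigma c$, and the cells gain exactly what $\mathcal S_0$ loses. Thus $\xi$ does not increase along two conservative flows. We construct $N$ steps and then repeat.

Let $d=\|\mu-\mu'\|$, $\rho=\mu\wedge\mu'$, $\alpha=\mu-\rho$ and $\beta=\mu'-\rho$. In the new flow, the group $\rho$ uses $h_t$ and the group $\beta$ uses $h^\circ$. Write $\mu_t=\rho_t+\alpha_t$ and $\mu'_t=\rho'_t+\beta_t$ for the evolved groups, and let $a_t=\|\rho_t-\rho'_t\|$. Then

$$\|m_t-m'_t\|\le a_t+d,\qquad a_{t+1}\le a_t+\eta(a_t+d)+2\xi,$$

where the last term accounts for the agents in $\mathcal S_0$. Hence $a_t\le2N\eta d+C\xi$ for $t\le N$.

By (2.2), $\beta_N(s)\ge\kappa\beta(c)$ for every $s\in\sigma^Nc$. Also $\alpha_N(\sigma^Nc)\ge\alpha(c)$. Therefore

$$\|\alpha_N\wedge\beta_N\|\ge\kappa\sum_c\min\{\alpha(c),\beta(c)\}\ge\kappa(d/2-\xi).$$

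It follows that $\|\mu_N-\mu'_N\|\le(1-\kappa+2N\eta)d+C\xi\le(1-\kappa/2)d+C\xi$. Iteration proves the lemma. $\square$

For general flows, errors in the cell masses persist and keep creating new errors through the interaction. The next lemma shows that they can nevertheless be controlled for all time.

**Lemma 2.3 (Shadowing).** *Let $(z_t)$ be an environment, $\mu\in\mathcal P(\mathcal S)$ and $\epsilon>0$. Suppose that either*

1. *a linear flow $m_t=\mu_t\otimes h_t$ from $\mu$ in the environment $z$ satisfies $\|m_t-z_t\|\le\epsilon$ for all $t$; or*
2. *$\|\mu-\bar z_0\|+\sum_t\|\bar z_{t+1}-\Phi(z_t,e_t)\|\le\epsilon$.*

*Then there is a flow $(m'_t)$ from $\mu$ with $\|m'_t-z_t\|\le C\epsilon$ for all $t$. In case (1), its local policy at time $t$ is conservative whenever $h_t$ is.*

*Proof.* In case (2), write $z_t=\bar z_t\otimes h_t$. Markov kernels do not increase $\|\cdot\|$, so the linear flow from $\mu$ with control $(h_t)$ satisfies (1). It remains to treat case (1).

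Say that $(\nu,\nu')$ is *$b$-matched* if there is a measure $\rho$ with

$$0\le\rho\le\nu\wedge\nu',\qquad \nu'(c)\ge(1+b)\rho(c)\ \ (c\in\mathcal C),\qquad\|\rho\|\ge1-2b.\tag{2.3}$$

The middle condition gives each cell a reserve proportional to its matched mass. We note two facts.

(a) If $\|\nu-\nu'\|\le2b$, the pair is $b$-matched. Take $\rho=(\nu\wedge\nu')/(1+b)$.

(b) If $\rho$ satisfies the first two conditions in (2.3) and $\|\rho\|\ge1-2b-b'$ with $b'\ge0$, the pair is $(b+b')$-matched. Multiply $\rho$ by $(1+b)/(1+b+b')$.

Divide time into blocks of $N$ steps. Index one block by $0\le t<N$, and let $\ell=\sum_{t<N}\ell(m_t)$.

*Claim.* Suppose $(\mu_0,\mu'_0)$ is $b$-matched, with $\epsilon\le b\le1$. Then the flow $m'$ can be continued so that $\|m'_t-z_t\|\le Cb$ in the block and $(\mu_N,\mu'_N)$ is $(1+C_1\ell)b$-matched. Here $C_1$ depends only on the model.

The claim implies the lemma. The initial pair is $\epsilon$-matched, and by Lemma 2.1 the parameter $b$ never exceeds $\epsilon\exp(C_1K)$. If this number exceeds $1$, the flow with control $(h_t)$ satisfies the lemma trivially.

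To prove the claim, let the group $\rho$ use $h_t$ and the group $\beta=\mu'_0-\rho$ use $h^\circ$. Write $\mu'_t=\rho'_t+\beta_t$. Let $\rho_t\le\mu_t$ be the evolution of $\rho$ under $(h_t)$ in the environment $z$, and let $a_t=\|\rho_t-\rho'_t\|$. The unmatched groups have mass at most $2b$ each, so

$$\|m'_t-z_t\|\le a_t+5b,\qquad a_{t+1}\le a_t+(\eta+L\ell(m_t))(a_t+5b).$$

Thus $a_t+5b\le5b\exp(N\eta+L\ell)\le Cb$ for $t\le N$. If $L\ell>1/2$, the claim follows from (a).

Suppose $L\ell\le1/2$, so that $\|m'_t-z_t\|\le14b$. Consider the ratio of a positive transition probability under $m'_t$ to the same probability under $z_t$. For a recurrent pair it differs from $1$ by at most $14\eta b/p=\kappa b/(2N)$. A product of at most $N$ such ratios therefore lies in $[1-\kappa b,1+\kappa b]$. For arbitrary pairs, a product of $N$ ratios is at least $\zeta:=(1-Cb)^+$.

Split $\rho_N=\rho^{\rm in}+\rho^{\rm out}$, where $\rho^{\rm in}$ comes from the paths that use only recurrent pairs. Split $\rho'_N=\rho'^{\,\rm in}+\rho'^{\,\rm out}$ in the same way. Comparing the weights of paths gives

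$$\|\rho^{\rm out}\|\le\ell,\qquad\rho'^{\,\rm out}\ge\zeta\rho^{\rm out},\qquad\rho'^{\,\rm in}\ge(1-\kappa b)\rho^{\rm in}.$$

For $s\in\sigma^Nc$, (2.2) and (2.3) give $\beta_N(s)\ge\kappa b\rho(c)\ge\kappa b\rho^{\rm in}(s)$. Hence

$$\rho'^{\,\rm in}+\beta_N\ge\rho^{\rm in}.\tag{2.4}$$

Next, $\rho(c)-\rho^{\rm in}(\sigma^Nc)$ is the weight of the paths from $c$ stopped at their first nonrecurrent pair. These stopped paths involve only transitions from recurrent pairs, so

$$\rho(c)-\rho'^{\,\rm in}(\sigma^Nc)\le(1+b)\big(\rho(c)-\rho^{\rm in}(\sigma^Nc)\big).$$

Since $\beta_N(\sigma^Nc)\ge b\rho(c)$, we obtain

$$(\rho'^{\,\rm in}+\beta_N)(\sigma^Nc)\ge(1+b)\rho^{\rm in}(\sigma^Nc).\tag{2.5}$$

By (2.4) and (2.5), the measure $\rho^{\rm in}+\zeta\rho^{\rm out}/(1+b)$ satisfies the first two conditions of (2.3) for $(\mu_N,\mu'_N)$. Its mass is at least $1-2b-Cb\ell$. Now (b) proves the claim. $\square$

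## 3 DPP for Undiscounted MFCs

### 3.1 Failure of the Classical Equations: An Example

The discounted theory suggests replacing $(s,a)$ by $(\mu,h)$ in (2.1). This fails even when the transitions are deterministic and do not involve the mean field.

**Example 3.1.** Let $\mathcal S=\{0,1\}^2\cup\{R,X,Y\}$ and $\mathcal A=\{0,1,2\}$. Action $a$ moves $(i,j)$ to $(j,\min\{a,1\})$. Actions $0,1,2$ move $R$ to $R,X,Y$ respectively. The states $X$ and $Y$ are absorbing. Put

$$x=\mu(X),\quad y=\mu(Y),\quad\alpha=2\mu(\{i=1\}),\quad\beta=2\mu(\{j=1\}).$$

Let $\chi_k(y)=(2^{-k-2}-|y-2^{-k}|)^+$. Every agent receives

$$\widehat r=\sum_{k\ge3}\chi_k(y)\cos\big(2\pi(\alpha-2^kx)\big)-2\,\mathrm{dist}(\beta-\alpha-y,\mathbb Z).$$

The $\chi_k$ are $1$-Lipschitz with disjoint supports, and $2^k\chi_k\le1/4$. So $\widehat r$ is Lipschitz and (A1)–(A3) hold. Section 4 shows that the lifted system (2.1), with its common maximizer, has no bounded solution. The reason is that a slow release of the mass in $R$ earns an arbitrarily large total reward at no long-run cost.

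### 3.2 IQ Function for Every Discount Factor

**Definition 3.1 (Normalized IQ function).** With suprema over the flows that have $m_0=\mu\otimes h$, let

$$Q_\gamma(\mu,h)=\sup\,(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t\widehat r(m_t)\quad(\gamma<1),\qquad Q_1(\mu,h)=\sup\,\liminf_{T\to\infty}\frac{J_T}T.$$

Put $v_\gamma(\mu)=\sup_hQ_\gamma(\mu,h)$ and $\delta=1-\gamma$.

For $\gamma<1$, the function $Q_\gamma/\delta$ is the IQ function of Gu et al. (2019). Summation by parts gives

$$\delta\,\mathbb E\sum_{t\ge0}\gamma^t\widehat r(m_t)=\delta\sum_{T\ge1}\delta\gamma^{T-1}J_T.\tag{3.1}$$

The weights $\delta\gamma^{T-1}$ form a probability distribution with mean $1/\delta$.

Define $x(\mu)\in\mathcal P(\mathcal C)$ by $x(\mu)(c)=\mu(c)+\mu(\mathcal S_0)/|\mathcal C|$. The *leaf* of $x$ is $\{\mu\in\mathcal P(\mathcal S_*):x(\mu)=x\}$. A conservative step maps it into the leaf of $\sigma x$. For a function $\lambda$ on $\mathcal P(\mathcal C)$, we write $\lambda(\mu)$ for $\lambda(x(\mu))$.

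### 3.3 DPP: Necessary Conditions

**Theorem 3.1 (DPP for $0<\gamma\le1$).** *Assume (A1)–(A3).*

1. *For every $\gamma\in(0,1]$, $Q_\gamma$ is continuous and*
$$Q_\gamma(\mu,h)=(1-\gamma)\widehat r(\mu,h)+\gamma\,\mathbb E\max_{h'\in\mathcal H}Q_\gamma(\Phi(\mu,h,e_0),h').\tag{3.2}$$
*Moreover $|Q_\gamma(m)-Q_\gamma(m')|\le C\|m-m'\|$ with $C$ independent of $\gamma$, and $Q_\gamma\to Q_1$ uniformly as $\gamma\uparrow1$.*

2. *There are a $\sigma$-invariant Lipschitz function $\lambda$ on $\mathcal P(\mathcal C)$ and a bounded Borel function $W$, continuous in $h$, such that on $\mathcal P(\mathcal S_*)\times\mathcal H^\circ$,*
$$\lambda(\mu)+W(\mu,h)=\widehat r(\mu,h)+\mathbb E\max_{h'\in\mathcal H^\circ}W(\Phi(\mu,h,e_0),h'),\tag{3.3}$$
$$Q_1(\mu,h)\ge\lambda(\mu).\tag{3.4}$$

The proof relies on three lemmas. For a function $f$ on $\mathcal P(\mathcal S_*)$, define

$$\mathcal Bf(\mu)=\max_{h\in\mathcal H^\circ}\big\{\widehat r(\mu,h)+\mathbb Ef(\Phi(\mu,h,e_0))\big\}.$$

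**Lemma 3.1.** *There are a $\sigma$-invariant Lipschitz function $\lambda$ and a bounded Borel function $w$, which is $C$-Lipschitz on every leaf, such that $\mathcal Bw=w+\lambda$.*

*Proof.* Let $f$ be bounded, Borel and $M$-Lipschitz on every leaf. The expression in braces is then continuous in $h$, and $\mathcal Bf$ is again Borel and Lipschitz on leaves. By induction, $\mathcal B^Tf$ is the maximum of $J_T+\mathbb Ef(\mu_T)$ over conservative flows. By Lemma 2.2 with $\xi=0$, it is $C(1+M)$-Lipschitz on every leaf, uniformly in $T$.

Let $V_T=\mathcal B^T0$. Fix $x$, and let $O$ be the union of the leaves of $x,\sigma x,\dots,\sigma^{q-1}x$. We have $V_T=\mathcal BV_{T-1}$ and $|V_T-V_{T-1}|\le\sup|\widehat r|$. So the values of $V_T$ on consecutive leaves differ by at most $C$, and its oscillation on $O$ is at most $C$.

The sequence $\max_OV_T$ is subadditive and $\min_OV_T$ is superadditive. By Fekete's lemma they have a common growth rate $\lambda(x)$, and $|V_T-T\lambda|\le C$. Clearly $\lambda$ is $\sigma$-invariant. Lemma 2.2 gives $|V_T(\mu)-V_T(\mu')|\le C+CT\|x(\mu)-x(\mu')\|$, so $\lambda$ is Lipschitz.

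Let $f=\liminf_T(V_T-T\lambda)$. It is bounded, Borel and $C$-Lipschitz on leaves. Since $\lambda$ is constant on each $O$, Fatou's lemma gives $\mathcal Bf\le f+\lambda$. The functions $\mathcal B^kf-k\lambda$ therefore decrease in $k$. They are uniformly bounded and uniformly Lipschitz on leaves, so they converge uniformly on each leaf. Their limit is the required $w$. $\square$

Along any flow,

$$\|x(\mu_{t+1})-\sigma x(\mu_t)\|\le2\ell(m_t),\qquad\max\{\mu_t(\mathcal S_0),\mu_{t+1}(\mathcal S_0)\}\le\ell(m_t).\tag{3.5}$$

By Lemma 2.1, $\mu_t(\mathcal S_0)\to0$ and $\lambda(\mu_t)$ converges to a limit $\lambda_\infty$. Let $L_\lambda$ be the Lipschitz constant of $\lambda$, and define

$$g(\mu)=\sup_{\text{flows from }\mu}\mathbb E\lambda_\infty,\qquad\Lambda(\mu)=\lambda(\mu)-2L_\lambda\,\mu(\mathcal S_0).$$

In a conservative step, the first bound in (3.5) improves to $2(\mu_t(\mathcal S_0)-\mu_{t+1}(\mathcal S_0))$. Hence $\Lambda$ does not decrease in conservative steps. Finally, set

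$$\mathcal Mf(\mu)=\max_{h\in\mathcal H}\mathbb Ef(\Phi(\mu,h,e_0)),\qquad u_n=\mathcal M^n\Lambda.$$

**Lemma 3.2 (Value iteration).** *The function $g$ is Lipschitz, $u_n\uparrow g$ uniformly, and $\mathcal Mg=g$.*

*Proof.* By Lemma 2.3(2), every flow from $\mu'$ stays within $C\|\mu-\mu'\|$ of some flow from $\mu$. So $g$ is Lipschitz.

The function $u_n$ is continuous and is the maximum of $\mathbb E\Lambda(\mu_n)$ over flows. Continuing conservatively after time $n$ shows that $u_n\le u_{n+1}\le g$. Since $\Lambda(\mu_n)\to\lambda_\infty$ along every flow, $u_n\to g$ pointwise. Dini's theorem makes the convergence uniform, and $\mathcal Mg=g$ follows. $\square$

In particular, $\mathbb Eg(\mu_t)\le g(\mu_0)$ along every flow. For $0<\epsilon\le1/2$, let $n(\epsilon)$ be the least integer $n\ge1/\epsilon$ with $u_n\ge g-\epsilon$.

**Lemma 3.3.** *Every flow satisfies*

$$J_T\le Tg(\mu_0)+C\sqrt T.\tag{3.6}$$

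*For $0<\epsilon\le1/2$ there is a stationary control which, for all $\mu_0$ and $T$, satisfies*

$$J_T\ge T(g(\mu_0)-C\epsilon)-Cn(\epsilon).\tag{3.7}$$

*Proof.* *Upper bound.* Consider a block $a\le t<b$. Put $\ell=\sum_{a\le t<b}\ell(m_t)$ and $x=x(\mu_a)$. Restrict $m_t$ to $D$ and adjust its cell masses to $\sigma^{t-a}x$. In each cell, we do so by scaling down or by adding mass at a fixed recurrent pair. By (3.5), the resulting adapted measures $\tilde m_t$ satisfy $\|\tilde m_t-m_t\|\le C\ell$.

Let $\tilde\mu_t$ be their state marginals. Lemma 3.1 gives

$$\widehat r(\tilde m_t)\le\lambda(\mu_a)+w(\tilde\mu_t)-\mathbb E_tw(\Phi(\tilde m_t,e_t)).$$

For $t<b-1$, the measures $\Phi(\tilde m_t,e_t)$ and $\tilde\mu_{t+1}$ lie in the same leaf, at distance at most $C\ell$. Also $\lambda(\mu_a)\le\Lambda(\mu_a)+C\ell\le g(\mu_a)+C\ell$. Summing over the block,

$$\mathbb E\sum_{a\le t<b}\widehat r(m_t)\le(b-a)\big(g(\mu_0)+C\,\mathbb E\ell\big)+C.$$

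Cover $[0,T)$ by at most $\lceil\sqrt T\rceil$ blocks of length at most $\lceil\sqrt T\rceil$. Lemma 2.1 then gives (3.6).

*Lower bound.* Let $V(\mu)$ be the supremum of $\mathbb E\sum_t(1-\epsilon)^t\widehat r(m_t)$ over conservative flows from $\mu\in\mathcal P(\mathcal S)$. It is continuous, and

$$|\epsilon V(\mu)-\lambda(\mu)|\le C\epsilon+C\mu(\mathcal S_0).\tag{3.8}$$

Indeed, on $\mathcal P(\mathcal S_*)$ all conservative flows have $J_T\le T\lambda+C$ by Lemma 3.1, and a maximizer of $\mathcal Bw$ gives $J_T\ge T\lambda-C$. So (3.8) follows there from (3.1). For general $\mu$, apply Lemma 2.2 to $\mu$ and a point of the leaf of $x(\mu)$, for which $\xi=2\mu(\mathcal S_0)$.

Put $n=n(\epsilon)$ and

$$u=\max_{0\le k\le n}(u_k-k\epsilon/n),\qquad Z=\{u=\Lambda\}.$$

Then $u\ge\Lambda$ and $g-2\epsilon\le u\le g$. Outside $Z$ the maximum is attained at some $k\ge1$, so $\mathcal Mu\ge u+\epsilon/n$ there. Define the control as follows.

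* Outside $Z$, use a Borel maximizer of $\mathcal Mu$.
* On $Z$, use a Borel maximizer in $\mathcal H^\circ$ of the Bellman equation for $V$.

If $\mu_t\in Z$, then $u(\mu_{t+1})\ge\Lambda(\mu_{t+1})\ge\Lambda(\mu_t)=u(\mu_t)$. Since $\mathbb Eu(\mu_t)\le g(\mu_0)$, it follows that

$$\mathbb Eu(\mu_t)\ge g(\mu_0)-2\epsilon,\qquad\sum_t\mathbb P(\mu_t\notin Z)\le2n.$$

Let $\omega_t=\mathbf 1_{\{\mu_t\notin Z\}}+\ell(m_t)/\epsilon$, so that $\mathbb E\sum_t\omega_t\le Cn$. By (3.5) and (3.8), $|V(\mu_{t+1})-V(\mu_t)|\le C+C\ell(m_t)/\epsilon$. Using this outside $Z$ and the Bellman equation on $Z$, we get

$$\widehat r(m_t)\ge V(\mu_t)-\mathbb E_tV(\mu_{t+1})+\epsilon\,\mathbb E_tV(\mu_{t+1})-C\omega_t.$$

By (3.8) again, $\epsilon V(\mu_{t+1})\ge u(\mu_{t+1})-C\epsilon-C\omega_{t+1}$. Summing over $t<T$ and using $|V|\le C/\epsilon\le Cn$ proves (3.7). $\square$

*Proof of Theorem 3.1.* Applying Lemma 3.3 from time $0$ and from time $1$ gives

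$$v_1=g,\qquad Q_1(\mu,h)=\mathbb Eg(\Phi(\mu,h,e_0)).$$

This proves continuity and (3.2) for $\gamma=1$. For $\gamma<1$, both are the standard facts recalled in Section 2.2.

By Lemma 2.3(2), $v_\gamma$ is Lipschitz uniformly in $\gamma$. By (3.2) and (A1), so is $Q_\gamma$. Next, (3.1), Lemma 3.3 and Jensen's inequality give

$$-C\epsilon-C\delta\,n(\epsilon)\le v_\gamma-v_1\le C\sqrt\delta.\tag{3.9}$$

By (3.2), the same bounds hold for $Q_\gamma-Q_1$. This proves uniform convergence.

For (2), let $W(\mu,h)=\widehat r(\mu,h)-\lambda(\mu)+\mathbb Ew(\Phi(\mu,h,e_0))$. Then $\max_{h\in\mathcal H^\circ}W=w$, which gives (3.3). Inequality (3.4) follows from $g\ge\Lambda$. $\square$

### 3.4 DPP: Sufficient Conditions

At $\gamma=1$, every constant solves (3.2). Conditions (3.3) and (3.4) select the right solution.

**Theorem 3.2 (Verification theorem).** *Assume (A1)–(A3).*

1. *Let $\tilde\lambda$ be a $\sigma$-invariant function on $\mathcal P(\mathcal C)$, and let $\tilde W$ be bounded, Borel and continuous in $h$. If they solve (3.3), then $\tilde\lambda=\lambda$.*
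2. *$Q_1$ is the smallest continuous solution of (3.2) at $\gamma=1$ that satisfies (3.4).*
3. *For each $\epsilon>0$ there are a stationary control and an integer $T_\epsilon$ with the following property. From every $\mu_0$ and for every $T\ge T_\epsilon$, this control is $\epsilon$-optimal for $J_T/T$, and $|J_T/T-v_1(\mu_0)|\le\epsilon$.*
4. *If every pair is recurrent, then $Q_1=\lambda$, and every Borel maximizer of $\tilde W$ is an optimal stationary control at $\gamma=1$.*

*Proof.* (1) Sum (3.3) along a conservative flow from $\mu\in\mathcal P(\mathcal S_*)$. This gives $J_T\le T\tilde\lambda(\mu)+2\sup|\tilde W|$. A Borel maximizer of $\tilde W$ gives $J_T\ge T\tilde\lambda(\mu)-2\sup|\tilde W|$. Hence $\tilde\lambda=\lim_TV_T/T=\lambda$.

(2) Let $\tilde Q$ be such a solution, and let $\tilde v=\max_h\tilde Q$. Then $\tilde v$ is continuous, and $\tilde v\ge\lambda$ on $\mathcal P(\mathcal S_*)$. Along any flow, $\tilde v(\mu_0)\ge\mathbb E\tilde v(\mu_t)$. All limit points of $(\mu_t)$ lie in $\mathcal P(\mathcal S_*)$, so $\liminf_t\tilde v(\mu_t)\ge\lambda_\infty$. Fatou's lemma gives $\tilde v\ge g$, and then (3.2) gives $\tilde Q\ge Q_1$.

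(3) This follows from Lemma 3.3, applied with a small multiple of $\epsilon$.

(4) In this case $\mathcal S_*=\mathcal S$ and all flows are conservative, so the proof of (1) applies. $\square$

In general an exactly optimal control need not exist; see Example 5.1.

### 3.5 Discounted vs Undiscounted IQ Function

**Theorem 3.3 (Sharp rates).** *Assume (A1)–(A3), and let $0<\delta=1-\gamma\le1/2$. Then*

$$Q_\gamma-Q_1\le C\sqrt\delta.$$

*If there is no common noise, then also*

$$Q_\gamma-Q_1\ge-C\sqrt{\delta\log(1/\delta)}.$$

*Each order is attained by some model without common noise, for all small $\delta$. With common noise, convergence from below can be arbitrarily slow.*

In view of (3.9), we must bound $n(\epsilon)$. A nearly optimal flow may spread its irreversible actions over an arbitrarily long time. We first concentrate them on few dates, and then shorten the gaps between those dates. The next two lemmas assume that there is no common noise.

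**Lemma 3.4 (Few exit dates).** *For every flow $(m_t)$ and $0<\epsilon\le1/2$, there is a flow from the same initial distribution that stays within $C\epsilon$ of $(m_t)$ and is conservative at all but $C/\epsilon$ dates.*

*Proof.* Write $m_t=\mu_t\otimes h_t$ and $P_t=P_t(m_t)$.

*Step 1: cohorts.* We follow the agents who use a nonrecurrent pair over $\mathcal S_*$ at date $i$, until they are next in $\mathcal S_*$. Put $k^i_t=0$ for $t<i$, and

$$k^i_i=m_i|_{(\mathcal S_*\times\mathcal A)\setminus D},\qquad k^i_{t+1}=(k^i_tP_t)|_{\mathcal S_0}\otimes h_{t+1}\quad(t\ge i).$$

By induction, $\sum_ik^i_t\le m_t$. Let $a_i=\|k^i_i\|$. The signed measure $f^i_t=k^i_{t-1}P_{t-1}-\bar k^i_t$ is carried by $\mathcal S_*$. It records the departure of the cohort at $t=i$ and its arrivals for $t>i$. Lemma 2.1 gives

$$\sum_ia_i\le K,\qquad\|k^i_t\|+\|f^i_t\|\le C\theta^{t-i}a_i\quad(t\ge i).\tag{3.10}$$

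For a signed measure $f$, let $y_t(f)=(f(\sigma^tc))_{c\in\mathcal C}$. The net effect of cohort $i$ on the cell masses is $F^i=\sum_ty_t(f^i_t)\in\mathbb R^{\mathcal C}$, and $\|F^i\|\le Ca_i$.

*Step 2: reweighting.* Mark the dates $i$ at which $\lfloor(a_0+\dots+a_i)/\epsilon\rfloor$ increases, starting from the value $0$. There are at most $K/\epsilon$ of them. Each maximal run $I$ of unmarked dates has $\sum_Ia_i\le\epsilon$.

Set $\omega_i=1$ at marked dates and $\omega_i=0$ on the final infinite run. On each finite run $I$, Carathéodory's theorem for cones gives weights $\omega_i\ge0$, at most $|\mathcal C|+1$ of them nonzero, with

$$\sum_{i\in I}\omega_i(F^i,a_i)=\sum_{i\in I}(F^i,a_i).$$

In total at most $C/\epsilon$ weights are nonzero, and $\sum_I|\omega_i-1|a_i\le2\epsilon$ on every run. Put

$$j_t=\sum_i(\omega_i-1)k^i_t,\qquad f_t=\sum_i(\omega_i-1)f^i_t=j_{t-1}P_{t-1}-\bar j_t.$$

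Then, for a constant $C_2$,

$$\|j_t\|,\quad\|f_t\|,\quad\Big\|\sum_{t'\le t}y_{t'}(f_{t'})\Big\|\ \le\ C_2\epsilon.\tag{3.11}$$

The first two bounds follow from (3.10) and $|\omega_i-1|a_i\le2\epsilon$. For the same reason, the last sum differs by at most $C\epsilon$ from $\sum_{i\le t}(\omega_i-1)F^i$. In the latter sum, completed runs contribute zero and the current run contributes at most $C\epsilon$.

*Step 3: a reserve.* Let $\mathbf 1$ be the counting measure on $\mathcal S_*$, and let $B=C_2(1+N/\kappa)$. Define signed measures on $\mathcal S_*$ by

$$\beta_0=B\epsilon\mathbf 1+f_0,\qquad\beta_{t+1}=(\beta_t\otimes h^\circ)P_t+f_{t+1}.$$

By (3.11), every cell has $\beta_t$-mass between $(B-C_2)\epsilon$ and $C\epsilon$. We show by induction that $\beta_t\ge0$.

Each state of $\mathcal S_*$ is the endpoint of a path of any given length in its end component. So for $t<N$ we have $\beta_t(s)\ge\kappa B\epsilon-NC_2\epsilon\ge0$. For $t\ge N$, (2.2) and $\beta_{t-N}\ge0$ give $\beta_t(s)\ge\kappa(B-C_2)\epsilon-NC_2\epsilon=0$.

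*Step 4: conclusion.* Let $\tilde m_t=m_t+j_t+\beta_t\otimes h^\circ$. This measure is nonnegative, because $\sum_ik^i_t\le m_t$ and $\omega_i\ge0$. It is within $C\epsilon$ of $m_t$. By the definitions of $f_t$ and $\beta_t$, the state marginal of $\tilde m_{t+1}$ is $\tilde m_tP_t$, and that of $\tilde m_0$ is $\mu_0+B\epsilon\mathbf 1$.

The restriction of $\tilde m_t$ to $(\mathcal S_*\times\mathcal A)\setminus D$ is $\omega_tk^t_t$. So its local policy $\tilde h_t$ is conservative whenever $\omega_t=0$. The linear flow from $\mu_0$ with control $(\tilde h_t)$ in the environment $(m_t)$ stays within $B\epsilon|\mathcal S|$ of $(\tilde m_t)$, hence within $C\epsilon$ of $(m_t)$. Lemma 2.3(1) finishes the proof. $\square$

**Lemma 3.5 (Speed of value iteration).** *For $0<\epsilon\le1/2$, we have $n(\epsilon)\le C\epsilon^{-1}\log(1/\epsilon)$.*

*Proof.* Fix $\mu$. By Lemma 3.4 there is a flow from $\mu$ with $\lambda_\infty\ge g(\mu)-C\epsilon$ that is conservative outside dates $0=t_0<\dots<t_J$, where $J\le C/\epsilon$. Take $\theta$ valid in both Lemmas 2.1 and 2.2. Choose a multiple $\tau$ of $q$ with $\theta^\tau\le\epsilon^2$ and $\tau\le C\log(1/\epsilon)$.

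Suppose $t_{i+1}-t_i>3\tau$. Let $b=t_{i+1}-\tau$, and choose $a\in(t_i+\tau,t_i+\tau+q]$ with $a\equiv b\pmod q$. Then $a<b$. By Lemma 2.1, $\mu_a(\mathcal S_0)\le C\epsilon^2$. The flow is conservative between $a$ and $b$, so

$$\xi(\mu_a,\mu_b)=2\mu_a(\mathcal S_0)\le C\epsilon^2.$$

Use Lemma 2.2 to track $(m_t)_{b\le t<t_{i+1}}$ starting from $\mu_a$. This gives $\tau$ steps that end within $C\epsilon^2$ of $\mu_{t_{i+1}}$. Substitute them for $(m_t)_{a\le t<t_{i+1}}$.

After doing this in every long gap, we have a sequence $(z_t)$ that satisfies condition (2) of Lemma 2.3 with total error at most $JC\epsilon^2\le C\epsilon$. The term $m_{t_J+\tau+1}$ appears in it at an index $T\le C(J+1)\tau$. By Lemma 2.1 and (3.5), $\Lambda(\mu_{t_J+\tau+1})\ge\lambda_\infty-C\epsilon^2$.

Since $\Lambda$ is Lipschitz, Lemma 2.3 gives $u_T(\mu)\ge g(\mu)-C\epsilon$. Here $T\le C\epsilon^{-1}\log(1/\epsilon)$ uniformly in $\mu$. The lemma follows from the monotonicity of $u_n$, after rescaling $\epsilon$. $\square$

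*Proof of Theorem 3.3.* The upper bound is contained in (3.9). For the lower bound, insert Lemma 3.5 in (3.9) and take $\epsilon=\min\{1/2,\sqrt{\delta\log(1/\delta)}\}$. The sharpness assertions are proved in Section 4 and in Examples 5.1 and 5.2. $\square$

## 4 Example 3.1 Revisited

Let $\mu_0$ put mass $1/2$ on each of $(0,0)$ and $R$. We show that $v_1(\mu_0)=0$ and that $v_\gamma(\mu_0)\ge c_0\sqrt\delta$ for small $\delta$.

**The long-run value.** Along a conservative flow, $x$ and $y$ are constant and $\alpha_{t+1}=\beta_t$. If $\chi_k(y)>0$, put

$$\psi(\alpha)=\frac{\chi_k(y)}{2\sin\pi y}\,\sin\big(2\pi(\alpha-y/2-2^kx)\big).$$

Put $\psi=0$ if all $\chi_k(y)$ vanish. The first term of $\widehat r$ equals $\psi(\alpha+y)-\psi(\alpha)$. On the support of $\chi_k$ we have $\chi_k(y)\le y$ and $\sin\pi y\ge2y$. So $\psi$ is $1$-periodic, $2$-Lipschitz and bounded by $1/4$. Hence

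$$\widehat r\le\psi(\beta)-\psi(\alpha),\quad\text{with equality if }\beta-\alpha-y\in\mathbb Z.\tag{4.1}$$

The right side telescopes. Thus $\lambda\le0$, and so $v_1=g\le0$.

**The gain from a slow release.** Let $\omega=2^{-k}$ with $k\ge3$, and let $T=\omega^{-2}/4$. Use the following control.

* At time $0$, move mass $\omega$ from $R$ to $Y$.
* Arrange that $x_t=(t-1)\omega^2$ for $1\le t\le T$, and keep $x$ fixed afterwards.
* Keep $\beta_t\equiv t\omega\pmod1$ at all times.

This is feasible. The mass taken from $R$ is at most $3/8$, and $\beta$ can be chosen freely in $[0,1]$.

The reward is $0$ at time $0$ and $\omega/4$ at times $1,\dots,T$. By (4.1), the partial sums of the later rewards lie in $[-1/2,1/2]$. In particular $v_1(\mu_0)=0$. For small $\delta$, choose $k$ with $1/\delta\le T<4/\delta$. Then $\omega\ge\sqrt\delta/4$, and

$$v_\gamma(\mu_0)\ge\frac\omega4\gamma(1-\gamma^T)-\frac\delta2\ge c_0\sqrt\delta.$$

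The policy that always plays $0$ fixes $\mu_0$ and earns nothing. So the same estimate holds for $Q_\gamma-Q_1$ at this policy, and the upper bound of Theorem 3.3 is sharp.

**Failure of the classical equations.** Suppose that bounded functions $G,W$ solve the lifted system (2.1), with a common maximizer at each $\mu$. Put $\tilde g=\max_hG$. Summing along flows gives $J_T\le T\tilde g(\mu_0)+O(1)$ uniformly over flows. Along the common maximizer, $J_T=T\tilde g(\mu_0)+O(1)$. Hence $\tilde g=v_1$, and (3.1) gives $v_\gamma-v_1=O(\delta)$. This contradicts the estimate above.

## 5 Additional Examples

**Example 5.1 (The logarithm is necessary).** The states are $0,1,2,R,F,X,Y$, and the actions are *wait* and *go*.

* State $0$ moves to $0$ or $1$ with probability $1/2$ each, and state $2$ moves to $0$.
* At $1$ and at $R$, *wait* keeps the state. The action *go* moves $1$ to $2$ and $R$ to $F$.
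* State $F$ moves to $Y$ with probability $\frac14+\frac12\mu(\{F,0,1\})$, and otherwise to $X$.
* States $X$ and $Y$ are absorbing. The reward is $1$ at $X$ and $0$ elsewhere.

Only the nonrecurrent pairs over $F$ feel the mean field, so (A1)–(A3) hold. Let $\mu_0$ put mass $1/2$ on each of $0$ and $R$. Write $f_t=\mu_t(F)$ and $b_t=\mu_t(\{0,1\})$. Then $\sum_tf_t\le1/2$, and the normalized reward of a flow is

$$\sum_t\gamma^{t+1}f_t\Big(\frac34-\frac{f_t+b_t}2\Big),\qquad0<\gamma\le1.\tag{5.1}$$

This is always less than $3/8$. Now use $n$ rounds. In each, wait until $\mu(1)\ge1/2-1/n$, and then let all agents at $1$ and a mass $1/(2n)$ at $R$ go together. Letting $n\to\infty$ shows that $v_1(\mu_0)=3/8$. This value is not attained.

Let $\Delta=\sqrt{\delta\log(1/\delta)}$ and $T=\lceil\Delta/\delta\rceil$. For small $\delta$ we have $\gamma^T\ge1/2$ and $1-\gamma^T\ge\Delta/2$. Take any flow, and call a date $t<T$ *good* if $b_t\le\Delta$. If $t<t'$ are good, then $\mu_t(2)\ge1/4$, and so

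$$\Delta\ge\mu_{t'}(0)\ge2^{-(t'-t)-1}.$$

Good dates are thus at least $c_0\log(1/\delta)$ apart, and there are at most $C/\Delta$ of them.

Let $M_1$ be the sum of $f_t$ over good dates and $M_2$ its sum over the other dates before $T$. Let $M_3=1/2-M_1-M_2$. By the Cauchy–Schwarz inequality, (5.1) falls short of $3/8$ by at least

$$\frac34(1-\gamma^T)M_3+\frac14\sum_{t<T}f_t(f_t+b_t)\ \ge\ c_0\Delta\,(M_3+M_2+M_1^2).$$

One of $M_1,M_2,M_3$ is at least $1/6$. Hence $v_\gamma(\mu_0)\le v_1(\mu_0)-c_0\Delta$. The same inequality holds for the IQ functions at a maximizer of $Q_1(\mu_0,\cdot)$.

**Example 5.2 (No lower rate with common noise).** Modify Example 5.1 as follows. Delete state $2$. From $0$ and $1$, an agent moves to $1$ with probability $1/4+e_t/2$ and otherwise to $0$, where $e_t\in[0,1]$. State $F$ moves to $Y$ with probability $1/4+\mu(1)/2$. Assumptions (A1)–(A3) still hold, and the normalized reward from $\mu_0$ is

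$$\mathbb E\sum_{t\ge1}\gamma^{t+1}f_t\Big(\frac{11}{16}-\frac{e_{t-1}}8\Big).$$

Let $(c_n)$ be any sequence in $(0,1]$ that decreases to $0$. Take $e_t=c_{M_t}$, where the $M_t$ are i.i.d. positive integers with $\mathbb P(M_t>n)=1/(2n)$ for $n\ge1$.

The planner has to see a favorable noise value before releasing the mass in $R$. To allow this, let each agent of the first component also remember her previous position. Its states are then pairs $(i,j)\in\{0,1\}^2$, which move to $(j,j')$ with $j'$ drawn as above. Start this component at $(0,0)$, and let the transition from $F$ use $\mu(\{i=1\})$ in place of $\mu(1)$. For $t\ge2$ the factor in the sum becomes $11/16-e_{t-2}/8$, and $f_t$ may depend on $e_{t-2}$. To exclude $t=1$, start the other half of the mass in an additional state that moves to $R$.

By waiting for a small noise value, the planner obtains $v_1(\mu_0)=11/32$. Let $T=\lceil1/\delta\rceil$. For $t\ge T+2$, the discounted factor is at most $\frac{11}{16}\exp(-1)<\frac{11}{16}-\frac18$. So for every $t\ge2$ it is at most $\frac{11}{16}-\frac18\min_{i<T}e_i$. Therefore

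$$v_1(\mu_0)-v_\gamma(\mu_0)\ge\frac1{16}\,\mathbb E\min_{i<T}e_i\ge\frac{c_T}{32}.$$

Since $(c_n)$ is arbitrary, convergence from below can be arbitrarily slow.

**Example 5.3 (Strong recurrent interaction).** Let $\Theta(y)=(1-|2y-1|)^+$ be the tent map. Take states $0,1$, one action, and the reward $\mathbf 1_{\{s=1\}}$. Every agent moves to $1$ with probability $\frac14+\frac12\Theta(2\mu(1)-\frac12)$. Then (A1) and (A2) hold, and $y_t=2\mu_t(1)-\frac12$ satisfies $y_{t+1}=\Theta(y_t)$.

The tent map realizes every itinerary through $[0,1/2]$ and $[1/2,1]$. Take one whose constant blocks grow fast enough. The corresponding orbit alternates between long stays near the fixed points $0$ and $2/3$, and its Cesàro means diverge. By the Hardy–Littlewood theorem, convergence of the Abel means of a bounded sequence implies convergence of its Cesàro means. Hence $Q_\gamma$ has no limit as $\gamma\uparrow1$.

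Thus (A3) cannot be omitted, although we do not claim that its constant is optimal. A single agent moving on $[0,1]$ under $\Theta$ shows in the same way that a merely compact state space is not enough.
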